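# Collective oscillations of excitable elements on directed hypercubic lattices: existence, bistability and reentrance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rozenblit and Copelli found collective oscillations of probabilistic excitable automata on complete and random graphs, and left open whether excitable elements can oscillate on a hypercubic lattice. We prove that their automaton can when the links are directed. For any number $\tau+1\ge3$ of states, the density of excited sites oscillates forever on the oriented nearest-neighbour lattice $\mathbb Z^d$, $d\ge11$. It also does so in every dimension $d\ge2$ with a suitably constructed finite, translation-invariant neighbourhood. This requires strong coupling, weak refractory noise and an initial state near a suitable periodic pattern, and the amplitude is small. For the constructed neighbourhoods we also prove that stronger coupling destroys the oscillations when the refractory noise is positive. If $d\ge3(\tau+1)$, oscillating and incoherent active phases coexist in an open region of parameters. The mechanism is that failures of transmission make each element follow a vote on its firing phase. Symmetric links are not covered.

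## 1. Introduction

An excitable element has no rhythm of its own. A network of such elements may nevertheless oscillate as a whole, and one would like to know how much noise and how little connectivity this tolerates.

The known positive examples rely largely on long-range links. The all-to-all automaton oscillates if it has at least two refractory states [1, 2], and small-world networks oscillate after enough rewiring [3]. Rozenblit and Copelli [4] made the refractory period random. Through mean-field analysis and simulations they found an oscillating phase, a bistable region, and a reentrant transition to incoherent activity at strong coupling.

Lattices have proved more resistant. Simulations of a three-state excitable model found no sustained oscillations [5], in contrast with externally driven excitable media [6] and with intrinsic oscillators [7]. The authors of [4] knew of no undriven excitable model that oscillates on a hypercubic lattice, and warned that a lower critical dimension need not exist.

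A finite-dimensional clock must repair arbitrarily large droplets that have fallen out of step. Toom's asymmetric majority rule performs such repairs [8, 9]. It also gives bistability in open regions of parameters [10] and stabilizes periodic states [11, 12]. In those constructions, however, voting is built into the rule. In the automaton of [4], transmissions are independent and a single excited neighbour can trigger a site.

Here we show that this automaton, with its rule unchanged, oscillates for all time on directed lattices. Two observations are needed.

- At strong coupling the automaton performs a vote. A site abandons its firing phase at a rate exponentially small in the number of neighbours that support that phase.
- Stability of a firing pattern is not enough, since a travelling wave has constant total activity. We construct stable patterns whose total activity is not constant, although all sites have the same neighbourhood.

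The results include the three-state automaton, for which the all-to-all model shows no oscillations [2]. To our knowledge, they are the first proof of permanent global oscillations for this model with noise in finite dimension.

Section 2 describes the model and the voting mechanism. Section 3 treats nearest neighbours (theorem 1), and section 4 treats finite-range lattices and their phase diagram (theorem 2). Section 5 discusses the limitations.

## 2. Model

### 2.1. Excitable cellular automata

Fix $\tau\ge2$ and put $n=\tau+1$. Each site $x\in\mathbb Z^d$ has a state $s_t(x)\in\mathbb Z_n$. State 0 is rest, state 1 is excitation and the others are refractory. The transition $\tau\to0$ has probability $p_\gamma$, and we write $\varepsilon=1-p_\gamma$.

Let $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ have $K$ elements. The neighbours of $x$ are the sites $x+v$, $v\in\mathcal N$. We do not assume $\mathcal N=-\mathcal N$. Each excited neighbour transmits independently with probability $\sigma/K<1$. If $k_t(x)$ neighbours are excited, all transmissions fail with probability
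$$u_t(x)=(1-\sigma/K)^{k_t(x)}.$$

We construct the process from independent uniform variables $U_t(x)\in(0,1)$, $t\in\mathbb Z$. A site *stalls* at time $t$ if
$$s_t(x)=0\ \text{ and }\ U_t(x)<u_t(x),\qquad\text{or}\qquad s_t(x)=\tau\ \text{ and }\ U_t(x)<\varepsilon .$$
A stalling site keeps its state, and every other site advances by one. There is no external drive, so the resting configuration is absorbing. Throughout, $|\cdot|$ denotes the maximum norm on lattices.

### 2.2. Phases and order parameter

The *phase* of a site is $c_t(x)=t+1-s_t(x)\in\mathbb Z_n$. It increases by one at each stall and is otherwise constant. A site of phase $c$ is in state $\tau$ when $t\equiv c-2$, at rest when $t\equiv c-1$, and excited when $t\equiv c$. Congruences are modulo $n$.

Let $\mu_t(c)$ be the spatial density of phase $c$, and put $\omega=e^{2\pi i/n}$. The density of excited sites and the spatial mean of $\omega^{s_t(x)}$ are
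$$P_t(1)=\mu_t(t),\qquad Z(t)=\omega^{t+1}W_t,\qquad\text{where } W_t=\sum_c\mu_t(c)\,\omega^{-c}.$$
For independent initial states with a spatially periodic law, these densities exist and equal their expectations almost surely, by finite-range dependence. The order parameter of [4] is
$$q=\liminf_{T\to\infty}\big\langle|Z-\langle Z\rangle_T|^2\big\rangle_T^{1/2},$$
where $\langle\cdot\rangle_T$ averages over $0\le t<T$. Testing $Z-\langle Z\rangle_T$ against $\omega^{-t-1}$ shows that, for any fixed $\psi$,
$$\operatorname{Re}(e^{i\psi}W_t)\ge\Delta>0\ \text{ for all large }t\quad\Longrightarrow\quad q\ge\Delta. \tag{1}$$

A *pattern* is a spatially periodic map $f:\mathbb Z^d\to\mathbb Z_n$. We start from $c_0=f$, after resetting each site independently to a uniformly random state with probability $\rho_0$. The automaton *has collective oscillations* if, for some pattern and all sufficiently small $\rho_0\ge0$,
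$$\limsup_tP_t(1)>\liminf_tP_t(1)\qquad\text{and}\qquad q>0 .$$

We will always verify the hypothesis of (1). Averaging over translations and over times divisible by $n$, and taking a weak limit, then also gives a translation-invariant law whose least period in time is exactly $n$.

### 2.3. Coupling as a vote

Say that a neighbour of phase $c-1$ *votes* for phase $c$. When a site of phase $c$ is at rest, its excited neighbours are exactly those that vote for $c$. Well-supported phases are therefore left slowly.

Fix a pattern $f$ and numbers $\delta>0$, $0<\beta\le1$ with $\varepsilon\le\delta$ and $h=\delta/\beta\le1/e$. The input to $x$ is *proper* at time $t$ if
$$u_t(x)\le\delta\ \text{ when }t\equiv f(x)-1,\qquad u_t(x)\ge\beta\ \text{ otherwise.}$$
Put $w=n^2\lceil\beta^{-1}\log(1/h)\rceil$. Window $m$ is the interval $[mw,(m+1)w)$, which we divide into $n$ equal consecutive parts. Call $x$ *reliable* in window $m$ if:

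1. $U_t(x)\ge\delta$ throughout windows $m-1$ and $m$;
2. for $j=1,\dots,n-1$, part $j$ of window $m-1$ contains a time $t\equiv f(x)+j-1$ with $U_t(x)<\beta$;
3. in the case $m=0$, also $c_0(x)=f(x)$.

Reliability is independent between sites.

**Lemma 1.** *A site is unreliable in window $m$ with probability at most $5n^2h\log(1/h)+\rho_0\mathbf 1_{m=0}$. Suppose $t\ge0$ lies in window $m$, the site $x$ is reliable in that window, and its input is proper at all nonnegative times in $[(m-1)w,t)$. Then $c_t(x)=f(x)$.*

*Proof.* Conditions 1 and 2 fail with total probability at most $2w\delta+n(1-\beta)^{w/n^2}$, which gives the bound.

By condition 1, a site of phase $f(x)$ with proper input does not stall. This settles $m=0$. For $m\ge1$, the lag $c_t(x)-f(x)$ increases by unit steps until it reaches $n\equiv0$, where it stays. If the lag is $j$ at the time provided by condition 2 in part $j$, the site is at rest and stalls. By induction, the lag after part $j$ lies outside $\{1,\dots,j\}$. Hence it is zero at the end of window $m-1$. ∎

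### 2.4. Erosion of defects

Let $R\ge2$. Let $L_j$ be a finite nonempty family of linear forms on $\mathbb R^d$ with $\sum_jL_j=0$ and $|L_j(y)|\le R|y|$. A *$j$-step* goes from $z=(y,t)$ to a point $z'=(y',t')$ with
$$t'<t,\qquad |z'-z|\le R,\qquad L_j(y'-y)\ge1 .$$
For a set $E\subset\mathbb Z^{d+1}$ of *errors*, let $[E]$ be the union of all finite sets $B$ with the following property:

(∗) Every point of $B\setminus E$ has, for every $j$, a $j$-step into $B$.

Thus $E\subset[E]$. Any set that satisfies (∗) and is bounded below in time also lies in $[E]$, because only finitely many of its points can be reached from a given one.

**Lemma 2.** *There is $A=A(d)$ with the following property. Let $E$ be random, with independent restrictions to any two sets at distance greater than $R$, and with $\mathbb P(z\in E)\le\rho\le R^{-A}$ for all $z$. Then:*

*(i) $\mathbb P(z\in[E])\le R^A\rho$.*

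*(ii) The probability that $[E]$ contains a path with jumps of size at most $R$, leading from $z$ to distance at least $r$, tends to zero as $r\to\infty$, uniformly in $z$.*

This is a quantitative form of Toom's stability theorem [8, 9]. The appendix proves the version stated here.

## 3. Nearest-neighbour lattice

Take $\mathcal N=\{-e_1,\dots,-e_d\}$, the lattice of oriented percolation, and put $\lambda=1-\sigma/d$.

**Theorem 1.** *Let $\tau\ge2$, $d\ge11$ and $r=\lceil\sqrt d\,\rceil$. There is $\lambda_0=\lambda_0(\tau,d)>0$ such that the automaton on the oriented nearest-neighbour lattice has collective oscillations whenever*
$$0<\lambda<\lambda_0,\qquad 0\le\varepsilon\le\lambda^{r+2}.$$
*In this case $q\ge n^{-d}\sin(\pi/n)$.*

### 3.1. An unbalanced pattern

In the plane wave $f(x)=\sum_ix_i$ every vote is correct, but all phases have equal density. We perturb it by a Boolean function of full degree and low sensitivity. This adapts the unbalanced partition of the hypercube due to Chung, Füredi, Graham and Seymour [13]; see also [14].

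Divide the coordinates into at most $r$ nonempty blocks, each of size at most $r$. Let $G(x)=1$ if all coordinates in some block are divisible by $n$, and let $G(x)=0$ otherwise. Set
$$f(x)=x_1+\dots+x_d+G(x)\pmod n .$$
The neighbour $x-e_i$ votes for $f(x)$ unless $G(x-e_i)\ne G(x)$. If $G(x)=1$, such an index $i$ must belong to any given block that witnesses $G(x)=1$. If $G(x)=0$, each block contains at most one such index. So at most $r$ votes are wrong.

To compute the imbalance, write
$$\omega^{-f(x)}=\omega^{-\sum_i x_i}\big[\omega^{-1}+(1-\omega^{-1})(1-G(x))\big].$$
The first term has mean zero. The second factorizes over the blocks, and a block of size $b$ contributes $-n^{-b}$. The spatial mean $W$ of $\omega^{-f}$ therefore satisfies
$$|W|=2n^{-d}\sin(\pi/n)>0. \tag{2}$$
In particular, the phases of $f$ do not all have the same density.

### 3.2. Stability

For $d\ge11$ we have $d\ge2r+3$. Suppose that at most one neighbour of $x$ deviates from $f$. Then $k_t(x)\ge r+2$ when $t\equiv f(x)-1$, and $k_t(x)\le r+1$ otherwise. The input is thus proper with $\delta=\lambda^{r+2}$ and $\beta=\lambda^{r+1}$.

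Call $(x,t)$ a defect if $c_t(x)\ne f(x)$. Suppose it is a defect although $x$ is reliable in the window $m$ containing $t$. By lemma 1, two neighbours of $x$ were defects at some earlier nonnegative time in window $m-1$ or $m$. Only finitely many defects are reached by iterating this.

Map $(x,t)$ to $(x,\lfloor t/w\rfloor+\sum_ix_i)$, and put
$$E=\Big\{\Big(x,\,m+\sum_ix_i\Big):x\text{ is unreliable in window }m\Big\},\qquad L_j(y)=dy_j-\sum_iy_i .$$
Passing to an earlier defect lowers the new time coordinate by one or two. Also $L_j(-e_i)=1$ for $i\ne j$, so for each $j$ one of the two earlier defects provides a $j$-step. The image of every defect therefore lies in $[E]$, with $R=2d$.

For small $\lambda$ and $\rho_0$, lemmas 1 and 2 give
$$\sup_{x,t}\mathbb P\big(c_t(x)\ne f(x)\big)\le(2d)^A\big[5n^2\lambda\log(1/\lambda)+\rho_0\big].$$
So $\mu_t$ stays as close as we wish to the phase densities of $f$, for all time. Theorem 1 follows from (1) and (2). ∎

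## 4. Finite-range lattices

### 4.1. Phase diagram

Put
$$\kappa_1=\frac1{2n}+\frac1{d+1},\qquad \kappa_2=\frac{9d}{10n(d+1)} .$$

**Theorem 2.** *Let $\tau\ge2$ and $d\ge2$. There are $\sigma_0<\infty$ and $0<\kappa_3\le\kappa_2$, depending only on $\tau$ and $d$, with the following property. For every $\sigma_1>\sigma_0$ there is a finite directed neighbourhood $\mathcal N\subset\mathbb Z^d$, with $K>\sigma_1$, such that the statements below hold for all $\sigma\in[\sigma_0,\sigma_1]$ and $0\le\varepsilon\le1/10$.*

*(a) If $\varepsilon\le e^{-\kappa_1\sigma}$, the automaton has collective oscillations.*

*(b) If $\varepsilon\ge e^{-\kappa_2\sigma}$, there is an i.i.d. initial law from which the process converges weakly to a stationary law $\nu$. Here $q=0$ and $\lim_tP_t(1)\ge0.9/n$.*

*(c) If $\varepsilon\ge e^{-\kappa_3\sigma}$, the process started from any translation-invariant law converges weakly to a mixture of $\nu$ and the absorbing state. In particular, it has no collective oscillations.*

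To read this as a phase diagram, fix a small $\varepsilon>0$, put $\Lambda=\log(1/\varepsilon)$ and take $\sigma_1>\Lambda/\kappa_3$. On one and the same lattice:

- Activity dies out for $\sigma<1$, since $P_{t+1}(1)\le\sigma P_t(1)$.
- Oscillations exist for $\sigma_0\le\sigma\le\Lambda/\kappa_1$.
- They are absent again for $\Lambda/\kappa_3\le\sigma\le\sigma_1$, although activity persists.
- If $d\ge3n$, then $\kappa_2>\kappa_1$, and the system is bistable for $\Lambda/\kappa_2\le\sigma\le\Lambda/\kappa_1$.

For $\tau=3$, the value studied in [4], we thus obtain oscillations and reentrance for $d\ge2$, and bistability for $d\ge12$.

In the proof we first take $\sigma_0$ large and then $K$ large. Terms $o(1)$ refer to $K\to\infty$. They are uniform in space, in time and over the stated parameter ranges.

### 4.2. Pattern and neighbourhood

We use a balanced pattern built from three waves. The waves meet in only one phase. Sites at which they meet are the least stable, and their defects unbalance the activity.

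Let $\vartheta=1/(6n)$, and choose a prime $N_0\ge7$ with $N_0\equiv1\pmod n$. Put
$$g=\vartheta/N_0,\qquad \eta=g/(100n).$$
Choose distinct primes $N_1,N_2,N_3>1/\eta$, also congruent to 1 modulo $n$. By the Chinese remainder theorem, the map
$$\pi(x)=(x_1\bmod n,\ x_2\bmod n,\ x_1\bmod N_0,\dots,x_1\bmod N_3)$$
is a homomorphism from $\mathbb Z^d$ onto $Q=\mathbb Z_n^2\times\prod_{i=0}^3\mathbb Z_{N_i}$. Write points of $Q$ as $(\xi_1,\xi_2,y_0,y_1,y_2,y_3)$.

For $y\in\mathbb Z_{N_i}$, let $\bar y$ be its representative in $\{0,\dots,N_i-1\}$, reduced modulo $n$. Define
$$\varphi_1=\xi_1,\quad\varphi_2=\xi_2,\quad\varphi_3=\xi_1+\xi_2,\qquad f_{i,e}=\varphi_i+\overline{y_i-e}\quad(i=1,2,3;\ e=0,1).$$
Assign a type $(i,e)$ to each value of $y_0$, using all six types. At a point of type $(i,e)$ let $f=f_{i,e}$. Through $\pi$ this is a pattern, and each phase has density $1/n$.

Call a site *special* if $\xi_1,\xi_2,y_1,y_2,y_3$ all vanish. We have $\bar y=\overline{y-1}$ only for $y=0$, and $\varphi_1=\varphi_2=\varphi_3$ only for $\xi=0$. So the six values $f_{i,e}$ coincide exactly at the special sites, where they all equal 0.

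Let $J$ be the law of the following random displacement in $Q$.

- With probability $\vartheta$, shift $y_0$ by a uniform amount.
- For each $i=1,2,3$, with probability $(1-\vartheta)/3$, shift $y_i$ by a uniform amount and shift $\xi$ by $(0,-1)$, $(-1,0)$ or $(-1,-1)$, respectively.

A displacement of kind $i$ lowers $\varphi_j$ by one for both $j\ne i$. Define the share of votes $V(x,c)=J\{v:f(\pi(x)+v)+1=c\}$, and put
$$a=\frac{2(1-\vartheta)}3+\frac{1-\vartheta}{3n},\qquad b=\frac{1-\vartheta}{3n}+\vartheta=\frac1{2n}-\frac1{18n^2}.$$
Then $a-b\ge31/54$.

At a site of type $(i,e)$, the two kinds $j\ne i$ always vote for $f(x)$. Kind $i$ votes for each phase with probability within $\eta$ of $1/n$. The shifts of $y_0$ vote for the six values $f_{i',e'}+1$, giving each type a share of at least $g$. Hence
$$
\begin{aligned}
&V(x,f(x))\ge a-\eta,\quad V(x,c)\le b+\eta\ \ (c\ne f(x)) &&\text{for all }x,\\
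&V(x,c)\le b-g+\eta\ \ (c\ne f(x)) &&\text{for nonspecial }x,\\
&V(x,0)\le a+\eta,\quad V(x,1)\ge b-\eta &&\text{for special }x.
\end{aligned}\tag{3}
$$

We now lift $J$ to the lattice. Let $L_j(v)=v_j$ for $1\le j\le d$, and $L_0(v)=-\sum_jv_j$. The $d+1$ cones
$$C_i=\{v:L_j(v)\ge1\text{ for all }j\ne i\}$$
are disjoint, and each contains arbitrarily large cubes.

Let $M$ be a large multiple of the common denominator of $J$. Put $\ell=\lfloor(\eta M)^{1/d}/5\rfloor$ and $\mathcal N_*=\{v:0<|v|\le2\ell\}$. In each $C_i\setminus\mathcal N_*$ choose a *cluster* $\mathcal N_i$ of $M$ points, at distance $O(M)$ from the origin, whose images under $\pi$ have empirical law $J$. Set
$$\mathcal N=\mathcal N_*\cup\mathcal N_0\cup\dots\cup\mathcal N_d .$$
For large $M$ the range is at most $K^2$, and
$$|\mathcal N_*|\le\eta K,\qquad \ell^d\ge c_1K,$$
where $c_1=c_1(n,d)>0$. Moreover,
$$\tfrac12e^{-\sigma k_t(x)/K}\le u_t(x)\le e^{-\sigma k_t(x)/K}. \tag{4}$$

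We will apply lemma 2 with $R=K^4$ and error probabilities exponentially small in $K$. Write $\alpha=1/(d+1)$.

### 4.3. Oscillating phase

**Stability of the pattern.** Suppose that, in some $d$ of the clusters of $x$, all but at most $\eta K$ sites agree with $f$ at time $t$. By (3),
$$
\begin{aligned}
k_t(x)/K&\ge a':=(1-\alpha)a-3\eta &&\text{if }t\equiv f(x)-1,\\
k_t(x)/K&\le b':=(1-\alpha)b+\alpha+3\eta &&\text{otherwise.}
\end{aligned}
$$
Since $\alpha\le1/3$, we have $a'-b'\ge4/81-6\eta\ge\eta$. Also $\kappa_1\ge b'+\eta$. The input is therefore proper with
$$\delta=e^{-\sigma(b'+\eta)}\ge\varepsilon,\qquad\beta=\tfrac12e^{-\sigma b'}.$$
Here $h=2e^{-\sigma\eta}$. For large $\sigma_0$ and $\rho_0\le\eta/4$, a site is unreliable with probability at most $\eta/2$.

Declare $(x,t)$ an error if more than $\eta K$ neighbours of $x$ are unreliable in the window containing $t$. By Hoeffding's inequality this has probability at most $e^{-\eta^2K/2}$.

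Suppose the input at $(x,t)$ is improper and $(x,t)$ is not an error. By lemma 1, for every $j$ some neighbour in a cluster other than $\mathcal N_j$ had improper input at a nonnegative time in $[t-2w,t)$. This is a $j$-step. So the points with improper input lie in $[E]$, and each point is improper with probability exponentially small in $K$.

A union bound over the neighbours and lemma 1 now give a sharper estimate. Fix a site $x$ and a time interval whose length is bounded independently of $K$. With probability $1-o(1)$,
$$|k_t(x)/K-V(x,t+1)|\le2\eta\quad\text{throughout the interval.} \tag{5}$$
Also $\mathbb P(c_t(x)=f(x))\ge1/2$ for all $x$ and $t$.

**Nonspecial sites.** Put $\delta_0=\max(\varepsilon,e^{-\sigma a})$ and $\Gamma=\delta_0e^{\sigma b}\le1$. By (3)–(5), lemma 1 applies with the improved values
$$\delta=\delta_0e^{3\sigma\eta},\qquad \beta=\tfrac12e^{-\sigma(b-g+3\eta)}.$$
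Their ratio lies between $e^{-\sigma}$ and $1/e$. For all large $t$, therefore,
$$\mathbb P(c_t(x)\ne f(x))\le10n^2\sigma\,\Gamma e^{-\sigma(g-6\eta)}+o(1). \tag{6}$$

**Special sites.** Put $\beta'=e^{-\sigma(b-3\eta)}$, which is at most $1/(2n)$ for large $\sigma_0$. While (5) holds, a special site of phase 0 or 1 can stall only if $U_s(x)<\beta'$. Moreover, for a suitable residue of $s$, a special site of phase 0 does stall if
$$U_s(x)<\delta':=\tfrac12\delta_0e^{-3\sigma\eta}.$$
The residue is $-2$ if $\delta_0=\varepsilon$, and $-1$ otherwise.

Let $w'=n\lfloor1/(n\beta')\rfloor$. Consider the event that one of the variables $U_s(x)$, $s\in[t-w',t)$, occurs at this residue and is below $\delta'$, while all the others are at least $\beta'$. Its probability is
$$\frac{w'}n\,\delta'(1-\beta')^{w'-1}\ge\frac{\delta'}{6n\beta'} .$$
It is independent of $c_{t-w'}(x)$. Together with (5), it turns phase 0 at time $t-w'$ into phase 1 at time $t$. Hence, for $t\ge w'$,
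$$\mathbb P(c_t(x)=1)\ge\frac{\Gamma e^{-6\sigma\eta}}{24n}-o(1). \tag{7}$$

**The amplitude.** Special sites have density $1/(n^2N_1N_2N_3)$. Put
$$\Delta=\frac{\Gamma e^{-6\sigma\eta}}{25n^3N_1N_2N_3}.$$
By (7), a density of at least $\Delta$ has moved from phase 0 to phase 1.

Since $g>12\eta$, (6) shows that displaced nonspecial sites have density at most $\chi\Delta$, where $\chi$ is as small as we wish once $\sigma_0$ and then $K$ are large. Any displacement of a special site lowers $\operatorname{Re}W_t$. Thus, for all large $t$,
$$\mu_t(0)\le\frac1n-(1-\chi)\Delta,\qquad\mu_t(1)\ge\frac1n+(1-\chi)\Delta,$$
$$\operatorname{Re}W_t\le-\Big(1-\cos\frac{2\pi}n-2\chi\Big)\Delta .$$
With (1), this proves part (a). ∎

### 4.4. Incoherent phase

The next construction serves for both (b) and (c). Fix $\theta>\kappa>0$, depending only on $n$ and $d$, and assume $\varepsilon\ge e^{-\kappa\sigma}$. Put $u=e^{-\sigma\theta}$, so that $\sigma u/\varepsilon$ is as small as we wish for large $\sigma_0$. Call a site *fed* at time $t$ if $k_t(x)\ge\theta K$. A fed site has $u_t(x)\le u$.

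**Free elements.** A *free* element uses the same variables $U_t(x)$ but never stalls at rest. Cut time into blocks of length $w_0=n^2\lceil1/\varepsilon\rceil$, each with $n$ equal parts. A block is *coalescing* for $x$ if:

- $U_t(x)\ge u$ throughout the block;
- $U_t(x)\ge\varepsilon$ whenever $t\equiv-2$;
- for $j=1,\dots,n-1$, part $j$ contains a time $t\equiv j-2$ with $U_t(x)<\varepsilon$.

This has probability at least $c_0=c_0(n)>0$. As in lemma 1, a free or continuously fed element leaves such a block in phase 0, whatever its initial state.

There is consequently a unique free trajectory $X_t(x)$, $t\in\mathbb Z$. These trajectories are stationary and independent between sites. Computing the mean cycle length gives
$$\mathbb P(X_t(x)=1)=\frac1{n+\varepsilon/(1-\varepsilon)}\ge\frac{27}{28n}.$$

From now on let $w$ be a large fixed multiple of $w_0$. Call $x$ a *supplier* at time $t$ if $X_t(x)=1$, the interval $[t-w,t)$ contains a coalescing block, and $U_s(x)\ge u$ throughout that interval. This event depends only on the variables $U_s(x)$, $s\in[t-w,t)$. Its probability is at least $0.96/n$ when $w/w_0$ and then $\sigma_0$ are large. The definition gives:

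(S) A supplier at time $t$ is excited if it was fed throughout $[t-w,t)$. It is also excited if $s_{t_0}(x)=X_{t_0}(x)$ for some $t_0\in[t-w,t]$ and it was fed throughout $[t_0,t)$.

**Loss of memory.** The *cone* of $(x,t)$ consists of the points $(x',t')$ with $t-K\le t'<t$ and $|x'-x|\le K^3$.

**Lemma 3.** *There is an event $F(x,t)$, determined by the uniform variables in the cone, with probability at least $1-Ce^{-c\varepsilon K}$. On this event, any two copies of the process that use these variables and are fed throughout the cone agree at $(x,t)$. The constants $c,C>0$ depend only on $n$.*

*Proof.* We use an envelope in the sense of [15]. Replace $u_t$ by $\min(u,u_t)$ in the rule, which does not affect fed sites. At time $t-K$ give every site the set $\mathbb Z_n$ of possible states. Update these sets by allowing all choices of states from the sets of the site and its neighbours. Let $F(x,t)$ be the event that the set at $(x,t)$ is a singleton.

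Let $a_j$ be the probability that a given set is not a singleton after $j$ steps. Call an update *ambiguous* if the comparison of $U$ with $\min(u,u_t)$ depends on the choice of the neighbours' states. Changing one neighbour changes this threshold by at most $\sigma u/K$. So update $j$ is ambiguous with probability at most $\sigma ua_j$.

A coalescing block produces a singleton, and unambiguous updates preserve singletons. A set can therefore be larger only if no coalescing block has occurred since the start, or since some ambiguous update. Later blocks are independent of that update, so
$$a_j\le C'e^{-2c\varepsilon j}+C'\sigma u\sum_{i<j}e^{-2c\varepsilon(j-i)}a_i .$$
When $C'\sigma u/(c\varepsilon)\le1/2$, induction gives $a_j\le2C'e^{-c\varepsilon j}$. ∎

**Proof of (b).** Take $\theta=0.92(1-\alpha)/n$ and $\kappa=\kappa_2$. Declare $(x,t)$ an error if $F(x,t)$ fails, or if some cluster of $x$ contains fewer than $0.95M/n$ suppliers at time $t$. This has probability exponentially small in $K$.

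Let $s^{(t_0)}$ be the process started from $X_{t_0}$ at time $t_0$. In the absence of an error, any $d$ clusters contain at least $\theta K$ suppliers. By (S), the unfed points of $s^{(t_0)}$ satisfy (∗). They therefore lie in $[E]$, for every $t_0$.

Suppose $s^{(t_0)}$ and $s^{(0)}$, with $t_0\le0$, disagree at $(x,t)$. Each disagreement requires one at the previous time, at the same site or at a neighbour. So a path of disagreements leads back to time $K$.

By lemma 3, every point of this path is within distance $K^3$ of $[E]$. Hence $[E]$ contains a path with jumps at most $K^4$ that starts within $K^3$ of $(x,t)$ and spans a time of at least $t-K-2K^3$. By lemma 2(ii), the probability of disagreement tends to zero as $t\to\infty$, uniformly in $t_0$.

Now $s^{(t_0)}_t$ has the law of $s^{(0)}_{t-t_0}$. The finite-dimensional laws of $s^{(0)}_t$ are thus Cauchy, and their limit $\nu$ is stationary. In particular $Z(t)$ converges, so $q=0$. Finally, (S) and lemma 2(i) give $P_t(1)\ge0.96/n-o(1)$. ∎

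### 4.5. Reentrance

At stronger coupling the incoherent phase spreads through $\mathcal N_*$ alone. Use the construction of section 4.4 with
$$\theta=0.9c_1/n,\qquad \kappa=\kappa_3:=\min(\theta/2,\kappa_2).$$
Tile the lattice by cubes of side $\ell$, called *cells* and labelled by $y\in\mathbb Z^d$. Two cells are adjacent if $|y-y'|\le1$, so a cell is adjacent to itself. Distinct sites in adjacent cells are neighbours.

Window $m$ is again $[mw,(m+1)w)$.

- A cell is *open* in window $m$ if it contains at least $0.95\ell^d/n$ suppliers at every time in the window.
- A cell is *primed* at time $mw$ if all its sites were fed throughout window $m-1$, or if $s_{mw}=X_{mw}$ on the cell.

By (S) and induction on time, a primed open cell keeps all adjacent cells fed throughout the window. They are then primed for the next window.

For a given $(y,m)$, define the *dual* by $\zeta_0=\{y\}$ and
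$$\zeta_{j+1}=\{\text{cells open in window }m-j\text{ and adjacent to a cell of }\zeta_j\}.$$
If, for some $j\le m$, the set $\zeta_{j+1}$ contains a cell primed at time $(m-j)w$, then $y$ is fed throughout window $m$.

Almost surely, either the dual dies or $|\zeta_j|\to\infty$. Indeed, when $|\zeta_j|$ is bounded, variables not yet examined force $\zeta_{j+2}=\emptyset$ with probability bounded below. It suffices that $U<u$ at time $(m-j-1)w-1$ in all cells within distance two of $\zeta_j$.

Given an initial configuration, call a site *viable* if it has positive probability of being excited at time $n$. If no site is viable, the process converges to the absorbing state. We may therefore condition on the translation-invariant event that a viable site exists. The next argument follows Harris [16].

**Lemma 4.** *For such an initial law, the probability that the dual from $(y,m)$ survives forever but $y$ is not fed throughout window $m$ tends to zero as $m\to\infty$.*

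*Proof.* Fix $\chi>0$. Choose $r$ so that a given cell has a viable site within distance $r$ with probability at least $1-\chi$.

There are $t_0=m_0w$ and $p_0>0$ such that, from any initial configuration with this property, every prescribed configuration of the cell has probability at least $p_0$ at time $t_0$. To see this, retain one chain of excitations leading to the viable site. In a large finite region, suppress all other firings and all stalls in state $\tau$. This has positive probability because $\sigma/K<1$, and the sites of the chain are still at rest when needed.

Continue the chain through links in $\mathcal N_*$ to another cell adjacent to the given one, and let it circulate there among $n$ sites. During the last $\tau$ steps it can excite each site of the given cell at any required moment. There are finitely many relevant initial configurations, so the bound $p_0$ is uniform.

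For the rest of this proof, define $X$, suppliers and open cells using independent copies of the variables $U_t$, $t<t_0$. Property (S) and the spreading of primed cells remain valid from time $t_0$ onward. Put $j=m-m_0$. The replacement changes neither $\zeta_j$ nor the law of the dual. It makes $(\zeta_{j+1},X_{t_0})$ independent of the evolution up to time $t_0$.

For any fixed $N$, we have $\mathbb P(\zeta_j\ne\emptyset,\ |\zeta_{j+1}|\le N)\to0$. Condition on $(\zeta_{j+1},X_{t_0})$, with $|\zeta_{j+1}|>N$. By Markov's inequality, with probability at least $1-2\chi$, at least half of these cells have a viable site within distance $r$.

Among them choose $c'N$ cells whose states at time $t_0$ depend on disjoint sets of variables, with $c'>0$ independent of $N$. Given the initial configuration, these cells agree with $X_{t_0}$ independently, each with probability at least $p_0$. So the probability that none is primed is at most $2\chi+(1-p_0)^{c'N}$. Let $m\to\infty$, then $N\to\infty$, and finally $\chi\to0$. ∎

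**Proof of (c).** Work on the lattice of cells and windows. Declare $(y,m)$ an error if some adjacent cell is not open in window $m$, or if $F(x,t)$ fails somewhere in the cell during the window. This has probability exponentially small in $K$.

If the dual from $(y,m)$ dies, then $\{(y',m-j):y'\in\zeta_j,\ j\ge0\}$ is finite and satisfies (∗) for the two forms $\pm y_1$. Hence $(y,m)\in[E]$.

Couple the given process to the process of part (b), whose initial law also has viable sites almost surely. A disagreement at $(x,t)$ gives a backward path of disagreements of any fixed length $T$, once $t$ is large.

Only finitely many cells and windows can meet the cones of such a path. By lemma 4, with probability tending to one as $t\to\infty$, all of them that are not fully fed in both copies lie in $[E]$. Lemma 3 then places the whole path near $[E]$, as in the proof of (b). By lemma 2(ii), the probability of this tends to zero as $T\to\infty$.

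The two processes thus agree locally with probability tending to one, so the given process converges to $\nu$. A spatially periodic initial law becomes translation invariant after a random shift, which does not change spatial densities. For such a law $P_t(1)$ and $Z(t)$ therefore converge. ∎

## 5. Concluding remarks

Undriven excitable elements with independent transmissions and random refractory periods can sustain a global rhythm in finite dimension. With suitable directed neighbourhoods, two dimensions suffice for oscillations and reentrance, and $3(\tau+1)$ dimensions suffice for bistability.

The oscillating phase found here differs from the homogeneous mean-field cycle of [4]. It is spatially ordered, and its period is locked to $\tau+1$. Each sublattice fires almost in unison, but their contributions nearly cancel. The global amplitude is therefore positive but small. We have not shown that this phase is reached from disordered initial states.

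The networks of [4] have symmetric links, and for symmetric lattices the question remains open. Our method meets a specific obstruction there. If $x+v$ votes for $f(x)$ and the reverse link exists, then $x$ votes for $f(x+v)+2$. Averaging over a period shows that $f$ and $f+2$ receive equally many votes. For $n\ge3$, no pattern can then win the vote strictly at every site. We also make no claim about $d=1$, or about the smallest dimension in which nearest-neighbour links suffice.

## Appendix. Proof of lemma 2

We separate the errors into scales, following the method of Gács [17]. Replacing $R$ by $R^4$ if necessary, assume $R\ge10$.

**Islands.** Put $r_k=R^{10(k+1)^2}$ and $E_0=E$, and define
$$E_{k+1}=\{z\in E_k:\ r_k<|z'-z|\le r_{k+1}/10\text{ for some }z'\in E_k\}.$$
The event $z\in E_k$ depends only on $E$ within distance $r_k/5$ of $z$. So $p_k=\sup_z\mathbb P(z\in E_k)$ satisfies $p_{k+1}\le r_{k+1}^{d+1}p_k^2$, and hence
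$$p_k\le\big(R^{110(d+1)}\rho\big)^{2^k}. \tag{A.1}$$

Two points of $E_k\setminus E_{k+1}$ are either within $r_k$ of each other or more than $r_{k+1}/10$ apart. This set therefore splits into *islands* of diameter at most $r_k$, at mutual distances greater than $r_{k+1}/10$. Let $H_k$ be the union of their $R^4r_k$-neighbourhoods. We claim that, almost surely,
$$[E]\subset\bigcup_kH_k. \tag{A.2}$$

**Moves.** Fix a finite set $B$ satisfying (∗). Put
$$v_0=1/R,\qquad v_{k+1}=v_k-1400R^5r_k/r_{k+1},$$
so that $v_k\ge v:=1/(2R)$ for all $k$. A *$(k,j)$-move* goes from $(y,t)$ to $(y',t-D)$, where
$$1\le D\le r_k/R,\qquad|y'-y|\le RD,\qquad L_j(y'-y)\ge v_kD .$$
For $k\ge1$ we also require $D\ge r_k/(100R)$. Such a move has length at most $r_k$.

We construct sets $B=B_0\supset B_1\supset\cdots$ with $B_k\setminus B_{k+1}\subset H_k$ and the following property: every point of $B_k$ farther than $r_k$ from $E_k$ has, for every $j$, a $(k,j)$-move into $B_k$. For $k=0$ this follows from (∗).

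Suppose $B_k$ has been constructed. For each level-$k$ island, place the origin at one of its points and define its *shadow*
$$S=\{(y,t):\ |y|\le R(t+4r_k),\ \ L_j(y)+vt\le3Rr_k\text{ for all }j\}.$$
The shadow contains the ball of radius $2r_k$. Summing over $j$ shows that $-4r_k\le t\le6R^2r_k$ on $S$, so $S\subset H_k$.

Every point outside $S$ has an *escape direction* $j$, meaning that all $(k,j)$-moves keep it outside $S$. If the first inequality fails, any direction works. If the inequality involving $L_j$ fails, direction $j$ works.

Let $B_{k+1}$ be $B_k$ with all shadows removed. Take $z\in B_{k+1}$ farther than $r_{k+1}$ from $E_{k+1}$, and fix $j$. Make level-$k$ moves until the elapsed time $D$ first reaches $r_{k+1}/(100R)$. Use an escape direction when within $r_k$ of a shadow, and direction $j$ otherwise.

The path stays within $r_{k+1}/50$ of $z$, so it approaches at most one shadow. It never enters a shadow and remains farther than $r_k$ from $E_k$. All the required moves are thus available.

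Escape moves take total time at most $7R^2r_k$. Per unit time they lose at most $2R^2$ against the rate $v_k$. The total gain in $L_j$ is therefore at least
$$v_kD-14R^4r_k\ge v_{k+1}D .$$
This gives a $(k+1,j)$-move into $B_{k+1}$ and completes the induction.

For large $k$ no level-$k$ move fits inside the finite set $B$. A point of $\bigcap_kB_k$ must then lie within $r_k$ of $E_k$ for all large $k$. By (A.1), almost surely no such point exists. This proves (A.2). Summing (A.1) over balls of radius $R^4r_k$ gives part (i), for sufficiently large $A(d)$.

**Long paths.** Connect points at distance at most $R$. We show by induction that the components of $\bigcup_{i<k}H_i$ have diameter at most $r_k$. If this holds for $k$, these components are too small to join the neighbourhoods of two level-$k$ islands. Adding $H_k$ then produces components of diameter at most
$$(2R^4+1)r_k+2(r_k+R)\le r_{k+1}.$$

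By (A.2), a path in $[E]$ from $z$ to distance greater than $r_k$ must therefore meet some $H_i$, $i\ge k$, within distance $r_k+R$ of $z$. So $z$ lies within $2R^4r_i$ of $E_i$ for some $i\ge k$. By (A.1), the probability of this tends to zero as $k\to\infty$, uniformly in $z$. ∎
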